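\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{remark}{\par\medskip\noindent{\sc Remark: }}{\hfill$\Box$\par\medskip}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketbra}[2]{\ket{#1}\!\bra{#2}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sT}{\mathsf{T}}

\title{A cube-root bound for communication through\\
entanglement-assisted unitary interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
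\maketitle

\begin{abstract}
Nayak and Salzman showed that a party who sends $m$ qubits conveys at most
$2m+\log\frac1\delta$ bits with success probability $\delta$, whatever the
prior entanglement and the communication in the other direction. We extend
their theorem from the exchange of qubits to all unitary interactions between
finite-dimensional systems. For a fixed gate with entanglement-assisted
capacity $C$ and a fixed $\delta>0$, we show that $k$ uses convey at most
$kC+O(k^{1/3})$ bits. The same holds for Hamiltonians, with time in place of
$k$. For noisy channels, the excess over $kC$ can be of order $\sqrt k$.

We also determine the exact exponent with which the success probability decays,
for every finite-dimensional two-way channel with prior entanglement. The
formula is an optimisation over a single use of the channel, with ancillas of
unbounded size. For a unitary gate and a rate $R$ slightly above $C$, the
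exponent is at least of order $(R-C)^{3/2}$, and we give gates for which this
order is attained. The proofs rest on a normal form for the joint state of a
protocol, and on elementary complex analysis.
\end{abstract}

\section{Introduction}

Suppose that Alice wishes to convey a uniformly random string $X\in\{0,1\}^n$
to Bob, and that the two share an entangled state of their choice. Superdense
coding~\cite{BW} lets her send two bits with each qubit. Cleve, van Dam, Nielsen
and Tapp~\cite{CDNT} showed that this rate cannot be improved when the error is
small. Nayak and Salzman~\cite{NS} then found exactly what is gained by
tolerating error. If Alice sends $m_A$ qubits in all, then Bob's output $Y$
satisfies
\begin{equation}\label{eq-ns}
\Pr[Y=X]\;\le\;2^{-(n-2m_A)},
\end{equation}
however many qubits he sends back.

Handing over a qubit is only one of the noiseless operations that may connect
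two parties. The general one is a \emph{gate}: a unitary map
$U:A\otimes B\to A'\otimes B'$, where Alice holds $A,A'$ and Bob holds $B,B'$.
Allowing noise, we get a \emph{two-way channel} $\cN$ from $AB$ to $A'B'$.
Bennett, Harrow, Leung and Smolin~\cite{BHLS} found the entanglement-assisted
capacity from Alice to Bob of a gate, and Childs, Leung and
Lo~\cite[Corollary~1]{CLL} that of a two-way channel. It is
\begin{equation}\label{eq-cap}
C(\cN)\;=\;\sup\,\bigl[\,S(X|B\hat B)_{\rm in}-S(X|B'\hat B)_{\rm out}\,\bigr].
\end{equation}
Here $S$ is the von Neumann entropy, and the supremum is over all states of
$XAB\hat B$, with $X$ a classical register and $\hat B$ an ancilla of Bob's.
The converse in these works is entropic, like that of~\cite{CDNT}. With Fano's
inequality it gives $n\le (kC+1)/\delta$ for $k$ uses and success probability
$\delta$.

We prove the counterpart of~\eqref{eq-ns} for all gates, and for continuous
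evolution as well. All systems in this paper are finite-dimensional. The
\emph{width} of a gate or channel is $\max\{2,\dim B\cdot\dim B'\}$. For a
Hamiltonian $H$ on $A\otimes B$, let $C(H)=\sup_{\tau>0}C(e^{-i\tau H})/\tau$ be
the best rate obtained by cutting the evolution into gates. Let $\norm H_\times$
be the least value of $\sum_j\norm{P_j}\norm{Q_j}$ over expansions
$H=\sum_jP_j\otimes Q_j$.

\begin{theorem}\label{thm-main}
There is an absolute constant $\kappa$ for which the following holds. Suppose
that Alice conveys a uniformly random $X\in\{0,1\}^n$ to Bob using, in an order
fixed in advance, $m_A$ qubits sent to Bob, gates $U_1,\dots,U_k$ of width at
most $d$, and evolution under $H$ for total time $T$. Prior entanglement, local
operations and qubits sent by Bob are unrestricted. Put
\[
\Delta=n-2m_A-\sum_{i=1}^kC(U_i)-T\,C(H),\qquad
\Lambda=\kappa k\log^3d+6T\norm H_\times .
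\]
Then for every $s\in[0,1]$,
\[
\Pr[Y=X]\;\le\;2^{-s\Delta+s^3\Lambda}.
\]
\end{theorem}

The case $k=T=0$, $s=1$ is~\eqref{eq-ns}. For success probability $\delta$, the
choice $s^3=\min\{1,\Lambda^{-1}\log\frac1\delta\}$ gives
\begin{equation}\label{eq-excess}
\Delta\;\le\;\log\tfrac1\delta+2\Lambda^{1/3}\log^{2/3}\tfrac1\delta .
\end{equation}
Thus $k$ uses of a fixed gate convey at most $kC+O(k^{1/3})$ bits when $\delta$
is fixed.

\begin{remark}
The theorem is false for noisy channels. A binary symmetric channel with
crossover probability in $(0,\frac12)$ conveys $kC+\Omega(\sqrt k)$ bits for any
fixed $\delta<\frac12$~\cite{PPV}. So~\eqref{eq-excess} is sharper than any
strong converse of this kind that holds for all channels.
\end{remark}

Our second result identifies the best possible exponential rate of decay, with
or without noise. For $0<s<1$, define $C_s(\cN)$ as in~\eqref{eq-cap}, but with
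the sandwiched R\'enyi conditional entropy of order $1/(1-s)$ (see
Section~\ref{sec-misc}).

\begin{theorem}\label{thm-exp}
Let $\cN$ be a two-way channel and $R\ge0$. Let $P_k$ be the supremum of the
success probability for conveying $\lceil kR\rceil$ uniformly random bits from
Alice to Bob with prior entanglement and $k$ uses of $\cN$. Then
\[
E(\cN,R)\;:=\;\lim_{k\to\infty}-\tfrac1k\log P_k
\;=\;\sup_{0<s<1}s\,\bigl(R-C_s(\cN)\bigr).
\]
The limit is the same if Bob may also send Alice any number of qubits.
\end{theorem}

For a gate of width $d$ and a rate $R$ slightly above $C$,
Theorem~\ref{thm-main} says that $E$ is at least of order
$((R-C)/\log d)^{3/2}$. Neither the power nor the dependence on the width can be
improved in general.

\begin{theorem}\label{thm-tight}
There are explicit gates $U^{(m)}$ of width $d=(2^m+1)^2$ and absolute constants
$m_0,\eta>0$ such that, for $m\ge m_0$ and $0<R-C(U^{(m)})\le\eta m$,
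\[
E(U^{(m)},R)\;=\;\Theta\Bigl(\Bigl(\frac{R-C(U^{(m)})}{\log d}\Bigr)^{3/2}\Bigr),
\]
with absolute implied constants.
\end{theorem}

This is the sense in which Theorem~\ref{thm-main} is optimal. We do not prove a
matching lower bound on the number of bits at fixed $\delta$, and we give no
bound on the ancillas needed in the definitions of $C$ and $C_s$.

The sharpest earlier results of this type concern one-way channels, which have
no input for Bob and no output for Alice. For these, Cooney, Mosonyi and
Wilde~\cite{CMW} proved a R\'enyi bound that allows quantum feedback, and Li and
Yao~\cite{LY} showed that its exponent is exact. Theorem~\ref{thm-exp} extends
the determination of the exponent to two-way channels. The $\sqrt k$ term for
one-way channels without feedback, conjectured in~\cite{DTW}, was recently
established in~\cite{SO1,SO2}. Ding \emph{et al.}~\cite{Ding} bound the forward
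capacity of two-way channels without prior entanglement. Terms of order
$k^{1/3}$ have appeared before for certain exceptional classical
channels~\cite{PPV}, and as the width of the front of a quantum walk~\cite{NV}.
The gates in Theorem~\ref{thm-tight} are modelled on one step of such a walk.

Nayak and Salzman write the joint state as an operator of Bob's applied to an
orthonormal family chosen by Alice. We replace this by a one-parameter family of
normal forms. The effect of a gate is then a value of a bounded analytic
function. Unitarity forces a symmetry on this function at an extremal state, and
the symmetry removes the quadratic term that is responsible for $\sqrt k$.

Several of the tools are known. Tracking a R\'enyi quantity through an adaptive
protocol is the method of~\cite{CMW}. Complex interpolation was applied to these
quantities by Beigi~\cite{Beigi}, and our derivative estimates are in the spirit
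of Rochberg and Weiss~\cite{RW}. Continuity of R\'enyi quantities at order one
is behind the recent strong converses for unassisted communication~\cite{CT} and
channel discrimination~\cite{GJL}. Our protocols use the block chaining
of~\cite{BHLS} and the state preparation of~\cite{JRS}. The passage from an
interpolated norm to a protocol at polynomial cost has a parallel in the work of
George, Berta and Tomamichel on state redistribution~\cite{GBT}.

\subsection{Organisation of the paper}

Section~\ref{sec-prelim} fixes the model and the notation.
Section~\ref{sec-cont} gives the normal form and treats Hamiltonians, for which
the cubic term is easiest to see. Section~\ref{sec-gates} treats gates, proves
Theorem~\ref{thm-main}, and applies it to the inner product function.
Theorems~\ref{thm-exp} and~\ref{thm-tight} are proved in Section~\ref{sec-opt}.

\section{Preliminaries}\label{sec-prelim}

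\subsection{The communication model}

The parties start with a state that does not depend on Alice's input $x$. A
protocol is a fixed finite sequence of steps. Each step is a local operation
(Alice's may depend on $x$), a message, a use of a gate or channel, or a period
of evolution under $H$. Local operations take no time, and private memories may
have any finite size. At the end, Bob measures his system to obtain $Y$.

For the upper bounds we purify the protocol. Local operations become isometries,
and the final measurement becomes projective. Alice is given the purification of
the initial state. A channel $\cN$ is replaced by a Stinespring isometry $V$,
whose environment is also given to Alice. None of this changes the distribution
of $Y$.

We describe the joint states for all inputs by a single vector
\[
\psi=\sum_x\ket x\otimes\psi_x,\qquad \psi_x\in\cH_A\otimes\cH_B,
\]
where $\cH_A,\cH_B$ contain everything that the two parties hold. We call any
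such vector an \emph{ensemble}. In a unit ensemble, $\norm{\psi_x}^2$ is the
probability of $x$. \emph{Alice's operators} are those of the form
$\sum_x\ketbra xx\otimes P_x$ with $P_x$ defined on $\cH_A$, and \emph{Bob's
operators} are defined on $\cH_B$. The two marginals are
\[
\psi_A=\sum_x\ketbra xx\otimes\Tr_{\cH_B}\psi_x\psi_x^\dagger,\qquad
\psi_B=\sum_x\rho_x,\quad\text{where }\rho_x=\Tr_{\cH_A}\psi_x\psi_x^\dagger .
\]
For operators $P$ of Alice and $Q$ of Bob, we have
$\norm{P\psi}=\norm{P\psi_A^{1/2}}_2$ and $\norm{Q\psi}=\norm{Q\psi_B^{1/2}}_2$.

\subsection{Miscellanea}\label{sec-misc}

We write $\norm\cdot_p$ for Schatten norms and $\norm\cdot$ for the Euclidean
and operator norms. Inner products are linear in the second argument. Powers and
logarithms of a positive semidefinite operator are zero on its kernel. Entropies
and $\log$ are in base two, and we put $c=C\ln2$ and $c_s=C_s\ln2$. Constants in
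$O(\cdot)$ are absolute, except in Section~\ref{sec-ach}. Throughout,
\[
0<s<1,\qquad t=s/2,\qquad \alpha=1/(1-s).
\]

Set $N_s(0)=0$, and for a non-zero ensemble $\psi$ define
\begin{equation}\label{eq-norm}
N_s(\psi)^2=\inf_\sigma\Bigl(\sum_x\Tr(\sigma^{-t}\rho_x\sigma^{-t})^\alpha\Bigr)^{1/\alpha}
=\inf_\sigma\,\norm{(\sigma^{-t}\psi)_A}_\alpha ,
\end{equation}
where $\sigma$ ranges over Bob's density operators with the same support as
$\psi_B$. The two expressions agree by the Schmidt decomposition. For a unit
ensemble, $N_s(\psi)^2=2^{-sS_\alpha(X|\cH_B)}$, where $S_\alpha$ is the
(optimised) sandwiched R\'enyi conditional entropy~\cite{MDSFT}. Any input to a
channel can be purified on Alice's side, so the definition of $C_s$ reads
\begin{equation}\label{eq-cs}
e^{t\,c_s(\cN)}=\sup_{\psi\ne0}\,N_s(V\psi)/N_s(\psi),
\end{equation}
the supremum being over all alphabets and ancillas.

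Besides textbook complex analysis, we use three known results.
\begin{itemize}
\item \emph{Data processing}~\cite{Beigi,FL}. For $\alpha>1$, a channel applied
to $\cH_B$ does not decrease $S_\alpha(X|\cH_B)$.
\item \emph{Matrix Chernoff bound}~\cite[Theorem~1.1]{Tropp}. Let $Z_i$ be
independent random operators on $\cH$ with $0\le Z_i\le I$ and
$\norm{\sum_i\mathbb E Z_i}\le\mu$. Then
$\Pr[\norm{\sum_iZ_i}\ge y]\le(e\mu/y)^y\dim\cH$ for $y\ge\mu$.
\item \emph{Bernstein's inequality}~\cite[Chapter~11]{Boas}. If $F$ is entire
and $|F(\zeta)|\le e^{|\re\zeta|}$ everywhere, then $|F'(0)|\le1$. Equality
holds only if $F$ is a linear combination of $e^\zeta$ and $e^{-\zeta}$.
\end{itemize}

\section{Bounds for continuous interaction}\label{sec-cont}

\subsection{A normal form for the joint state}

For a unit ensemble $u$ and $z\in\mathbb C$, let
\[
K_u=\ln u_A-\ln u_B,\qquad u^{[z]}=e^{zK_u}u=(u_A^z\otimes u_B^{-z})\,u .
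\]
Note that $\ip u{K_uu}=-S(X|\cH_B)\ln2$. Therefore $c(\cN)$ is the supremum over
$u$ of the \emph{gain}
\[
\ip{Vu}{K_{Vu}Vu}-\ip u{K_uu}.
\]
Given unit ensembles $u,v$ over the same alphabet, and an operator $W$ from the
space of $u$ to that of $v$, we define the entire function
\[
h_W(z)=\ip{v^{[\bar z]}}{Wu^{[-z]}}=\ip v{e^{zK_v}We^{-zK_u}u}.
\]
The following bound does not depend on the size of the memories.

\begin{lemma}\label{lem-prod}
Let $P$ be an operator of Alice and $Q$ an operator of Bob. Then
$|h_{P\otimes Q}(z)|\le\norm P\norm Q$ whenever $|\re z|\le\frac12$.
\end{lemma}
\begin{proof}
We have
$h_{P\otimes Q}(z)=\ip v{(v_A^zPu_A^{-z})\otimes(v_B^{-z}Qu_B^z)\,u}$.
Suppose $0\le\re z\le\frac12$. Move Bob's factor to the left of the inner
product, and apply the Cauchy--Schwarz inequality:
\[
|h_{P\otimes Q}(z)|\le\norm{v_B^{1/2-z}Qu_B^z}_2\;\norm{v_A^zPu_A^{1/2-z}}_2 .
\]
Every density operator $\rho$ has $\norm{\rho^w}_{1/\re w}=1$ for
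$0\le\re w\le\frac12$. So H\"older's inequality bounds the two factors by
$\norm Q$ and $\norm P$. If $\re z<0$, move Alice's factor instead.
\end{proof}

\begin{lemma}\label{lem-form}
Every non-zero ensemble $\psi$ can be written as $\psi=N_s(\psi)\,u^{[-t]}$ with
$u$ a unit ensemble. It can also be written as $\psi=\lambda\,y^{[t]}$ with
$\lambda>0$ and $y$ a unit ensemble.
\end{lemma}
\begin{proof}
For $\sigma$ as in~\eqref{eq-norm}, let $M_\sigma=(\sigma^{-t}\psi)_A$. This
operator is linear in $\sigma^{-s}$, and has the same support as $\psi_A$. Hence
$\Phi(\sigma)=\Tr M_\sigma^\alpha$ is smooth. It tends to infinity at the
boundary of its domain, because $\Tr M_\sigma=\Tr\sigma^{-s}\psi_B$ does. Fix a
minimiser $\sigma$, and put
\[
\omega=M_\sigma^\alpha/\Phi(\sigma),\qquad Z=(\omega^t\psi)_B .
\]
Since $M_\sigma^{\alpha-1}$ is proportional to $\omega^s$, the differential of
$\Phi$ at $\sigma$ is a positive multiple of $\Tr Z\,{\rm d}(\sigma^{-s})$.

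Work in an eigenbasis of $\sigma$ on its support. There
${\rm d}(\sigma^{-s})_{ij}=f_{ij}\,{\rm d}\sigma_{ij}$, where the $f_{ij}$ are
the divided differences of the function $r\mapsto r^{-s}$. They are all
negative, and $f_{ii}=-s\sigma_i^{-1-s}$. The differential vanishes in all
traceless Hermitian directions, so the matrix $(f_{ij}Z_{ij})$ is a multiple of
the identity. Thus $Z\propto\sigma^{1+s}$.

The vector $\phi=(\omega^t\otimes\sigma^{-t})\psi$ now satisfies
\[
\phi_A=\omega^tM_\sigma\omega^t\propto\omega,\qquad
\phi_B=\sigma^{-t}Z\sigma^{-t}\propto\sigma,\qquad
\norm\phi^2=\Tr\omega^sM_\sigma=\Phi(\sigma)^{1/\alpha}=N_s(\psi)^2 .
\]
So $u=\phi/\norm\phi$ has marginals $\omega$ and $\sigma$, and
$\psi=N_s(\psi)u^{[-t]}$.

The second form follows by exchanging the parties in this argument. The
operators $\sigma$, ${\rm d}\sigma$ and $Z$ are then block diagonal in $x$, and
the eigenbasis is chosen block by block.
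\end{proof}

Since $\ip{u^{[t]}}{u^{[-t]}}=1$, the two lemmas give
\begin{equation}\label{eq-dual}
N_s(\psi)=\max_v\,|\ip{v^{[t]}}\psi| ,
\end{equation}
with $v$ ranging over unit ensembles. In particular, $N_s$ is a norm, and
$N_s(u^{[-t]})=1$ for every unit ensemble $u$. Equation~\eqref{eq-cs} becomes
\begin{equation}\label{eq-csh}
e^{t\,c_s(\cN)}=\sup_{u,v}\,|h_V(t)| .
\end{equation}
This norm measures the progress of a protocol.

\begin{lemma}\label{lem-protocol}
In a protocol for conveying $n$ uniformly random bits, the initial ensemble has
$N_s^2=2^{-sn}$. Local operations and messages from Bob do not increase $N_s$.
The final ensemble has $N_s^2\ge\Pr[Y=X]$.
\end{lemma}
\begin{proof}
The initial ensemble is $\psi=2^{-n/2}\sum_x\ket x\otimes\phi$. The Schmidt
decomposition of $\phi$ shows that $\psi^{[-t]}=2^{nt}\psi$, so
$N_s(\psi)=2^{-nt}$. Alice's operations leave the $\rho_x$ unchanged, and Bob's
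operations and messages are covered by data processing.

Now let $\psi$ be the final ensemble, $\{\Pi_x\}$ Bob's measurement, and
$p=\sum_x\norm{\Pi_x\psi_x}^2>0$ the success probability. Put
$v=p^{-1/2}\sum_x\ket x\otimes\Pi_x\psi_x$. Bob's marginals of the vectors $v_x$
have orthogonal supports, so $v^{[t]}=v$ by the Schmidt decomposition. Hence
$N_s(\psi)\ge\ip v\psi=\sqrt p$ by~\eqref{eq-dual}.
\end{proof}

\subsection{Evolution under a Hamiltonian}

\begin{lemma}\label{lem-ham}
Evolution under $H$ for time $T$ multiplies $N_s^2$ by at most
$2^{sT(C(H)+6s^2\norm H_\times)}$.
\end{lemma}
\begin{proof}
Let $\psi(\tau)=e^{-i\tau H}\psi$ and $\nu(\tau)=N_s(\psi(\tau))$. The function
$\nu$ is positive and Lipschitz. Fix a time at which it is differentiable, and
write the ensemble at that time as $\nu\,u^{[-t]}$. By~\eqref{eq-dual},
$\nu(\tau)\ge\re\ip{u^{[t]}}{\psi(\tau)}$ for all $\tau$, with equality at the
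chosen time. The derivatives of the two sides therefore agree there, that is,
\[
\nu'/\nu=\im h_H(t),\qquad\text{where we take } v=u .
\]
As $H$ is Hermitian, $h_H(-t)=\overline{h_H(t)}$. So $\im h_H(t)=F(t)$ for the
\emph{odd} function $F(z)=(h_H(z)-h_H(-z))/2i$.

By Lemma~\ref{lem-prod}, $|F|\le\norm H_\times$ on the disc $|z|\le\frac12$, and
so $|F'(0)|\le2\norm H_\times$. The maximum principle, applied to the analytic
function $(F(z)-zF'(0))/z^3$, gives
\[
F(t)\le tF'(0)+16t^3\norm H_\times .
\]
We claim that $F'(0)=-i\ip u{[K_u,H]u}$ is the derivative at $\tau=0$ of the
gain of $u$ under $e^{-i\tau H}$. Indeed, an analytic family of density
operators has $(\Tr\rho\ln\rho)'=\Tr\rho'\ln\rho$, since an eigenvalue that
vanishes does so to second order. Applying this to both marginals proves the
claim, and shows that $F'(0)\le C(H)\ln2$.

Thus $(\ln\nu^2)'\le sC(H)\ln2+4s^3\norm H_\times$ almost everywhere. Integrate,
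and use $4/\ln2<6$.
\end{proof}

\section{Extension to gates}\label{sec-gates}

\subsection{The main lemma}

For a Hamiltonian, the quadratic term vanished at every state. This fails for a
gate, but we show that it still vanishes at an extremal state.

Let $V$ be a Stinespring isometry of a channel $\cN$ of width $d$, and put
$\ell=2\ln d>1$. Expanding in bases of $B$ and $B'$, we write
$V=\sum_{ij}V_{ij}\otimes\ketbra ij$ with at most $d$ terms, each of norm at
most one. By Lemma~\ref{lem-prod}, $|h_V|\le d$ on the strip
$|\re z|\le\frac12$. On the imaginary axis $u^{[-z]}$ and $v^{[\bar z]}$ are
unit vectors, so $|h_V|\le1$ there. The three lines theorem gives
\begin{equation}\label{eq-three}
|h_V(z)|\le e^{\ell|\re z|}\qquad(|\re z|\le\tfrac12).
\end{equation}
By Cauchy's estimate on $|z|=1/(2\ell)$, the $j$th Taylor coefficient of $h_V$
at zero is at most $e(2\ell)^j$ in modulus. Also, by~\eqref{eq-csh},
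\begin{equation}\label{eq-trivial}
c_s(\cN)\le\ell,\qquad\text{that is,}\qquad C_s(\cN)\le2\log d .
\end{equation}
We first relate the linear coefficient to the capacity.

\begin{lemma}\label{lem-deriv}
For all unit ensembles $u,v$, we have
$\re h_V'(0)\le c(\cN)+O(\ell)\,\norm{v-Vu}$.
\end{lemma}
\begin{proof}
Let $w=Vu$ and $p(z)=\ip{v^{[\bar z]}}{w^{[-z]}}$. By Lemma~\ref{lem-prod},
$|p|\le1$ on the disc $|z|\le\frac12$. The Schwarz--Pick lemma gives
\[
|p'(0)|\le2\bigl(1-|\ip vw|^2\bigr)\le2\min\{1,\norm{v-w}\}.
\]
Direct differentiation shows that
\[
h_V'(0)-p'(0)=\ip v\xi,\qquad\text{where }\xi=K_ww-VK_uu .
\]
The left side is $O(\ell)$ for every unit vector $v$, and $\xi$ does not depend
on $v$. Hence $\norm\xi=O(\ell)$. Finally, $\ip w\xi$ is the gain of $u$, which
is at most $c(\cN)$. The lemma follows from
$h_V'(0)=\ip w\xi+\ip{v-w}\xi+p'(0)$.
\end{proof}

\begin{lemma}\label{lem-main}
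Every gate $U$ of width $d$ satisfies $C_s(U)\le C(U)+\kappa s^2\log^3d$ for all
$0<s<1$, where $\kappa$ is an absolute constant.
\end{lemma}
\begin{proof}
We must show that $c_s\le c+O(t^2\ell^3)$. If $t>1/(4\ell)$, this follows
from~\eqref{eq-trivial} and $c\ge0$. So assume that $t\le1/(4\ell)$.

Fix the alphabet and the ancillas. On this finite-dimensional space the ratio
$N_s(U\psi)/N_s(\psi)$ attains a maximum, which we call $e^{\gamma t}$. It
suffices to bound $\gamma$. By Lemma~\ref{lem-form}, there are unit ensembles
$u,v$ with
\[
Uu^{[-t]}=e^{\gamma t}v^{[-t]} .
\]

\emph{The same relation holds with $t$ negated.} By Lemma~\ref{lem-form} again,
$U^\dagger v^{[t]}=\lambda y^{[t]}$ for some $\lambda>0$ and some unit ensemble
$y$. On the one hand, maximality gives
\[
\lambda=\ip{v^{[t]}}{Uy^{[-t]}}\le N_s(Uy^{[-t]})\le e^{\gamma t}.
\]
On the other hand,
\[
e^{\gamma t}=\ip{v^{[t]}}{Uu^{[-t]}}=\lambda\,q(t),
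\qquad\text{where } q(z)=\ip{y^{[\bar z]}}{u^{[-z]}} .
\]
So $q(t)\ge1$. But $|q|\le1$ on the strip $|\re z|\le\frac12$, and $t$ is an
interior point. Thus $q$ is identically one. Evaluating at $0$ and at $t$, we get
$y=u$ and $\lambda=e^{\gamma t}$. Since $U$ is unitary, we conclude that
\begin{equation}\label{eq-sym}
Uu^{[-z]}=e^{\gamma z}v^{[-z]}\quad\text{and}\quad
U^\dagger v^{[z]}=e^{\gamma z}u^{[z]}\qquad\text{for both }z=t\text{ and }z=-t .
\end{equation}

\emph{Consequences for the Taylor series.} At $z=\pm t$, equation~\eqref{eq-sym}
gives $h_U(z)=e^{\gamma z}$ and
\[
h_U'(z)=\ip{K_vv^{[z]}}{Uu^{[-z]}}-\ip{U^\dagger v^{[z]}}{K_uu^{[-z]}}
=e^{\gamma z}\bigl(\ip v{K_vv}-\ip u{K_uu}\bigr).
\]
So the function $g(z)=e^{-\gamma z}h_U(z)=\sum_jg_jz^j$ satisfies
\[
g(t)=g(-t)=1,\qquad g'(t)=g'(-t).
\]
By~\eqref{eq-three} at $\pm t$, we have $|\gamma|\le\ell$. Hence $|g|\le e$ on
$|z|\le1/(2\ell)$, and $|g_j|\le e(2\ell)^j$. Recall that $2\ell t\le\frac12$.
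Summing the tails of the series, we find in turn that
\begin{align*}
g(t)-g(-t)=0&\quad\text{implies}\quad g_1=O(t^2\ell^3),\\
g'(t)-g'(-t)=0&\quad\text{implies}\quad g_2=O(t^2\ell^4),\\
g(t)+g(-t)=2&\quad\text{implies}\quad g_0=1+O(t^4\ell^4).
\end{align*}
Now $g_0=\ip v{Uu}$, so $\norm{v-Uu}=(2-2\re g_0)^{1/2}=O(t^2\ell^2)$. Moreover,
$g_1=h_U'(0)-\gamma g_0$. Together with Lemma~\ref{lem-deriv}, these give
\[
\gamma=\re h_U'(0)+O(t^2\ell^3)\le c(U)+O(t^2\ell^3).\qedhere
\]
\end{proof}

\begin{remark}
Without unitarity, one power of $s$ is lost. Given $u$ and $v$, choose the phase
of $v$ so that $h_V(t)\ge0$, and put $\epsilon=\norm{v-Vu}$. For
$t\le1/(4\ell)$, Lemma~\ref{lem-deriv} gives
\[
h_V(t)\le1-\tfrac12\epsilon^2+tc+O(t\ell)\,\epsilon+O(t^2\ell^2)
\le1+tc+O(t^2\ell^2).
\]
So $C_s(\cN)\le C(\cN)+O(s\log^2d)$, and the exponent in Theorem~\ref{thm-exp}
is positive whenever $R>C(\cN)$.
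\end{remark}

\subsection{Implications for communication problems}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Let $0<s<1$, and follow $N_s^2$ through the protocol. By
Lemma~\ref{lem-protocol}, it starts at $2^{-sn}$, and local operations and Bob's
messages do not increase it. A qubit sent by Alice is a gate of width two, so
by~\eqref{eq-trivial} it multiplies $N_s^2$ by at most $2^{2s}$. The gate $U_i$
multiplies it by at most $2^{sC(U_i)+\kappa s^3\log^3d}$, by
Lemma~\ref{lem-main}. Lemma~\ref{lem-ham} covers the periods of evolution. The
final value is thus at most $2^{-s\Delta+s^3\Lambda}$, and it is at least
$\Pr[Y=X]$. The cases $s=0,1$ follow by continuity.
\end{proof}

As in~\cite{NS}, the reduction of Cleve \emph{et al.}~\cite{CDNT} turns this into
a lower bound for the inner product modulo two of $x,y\in\{0,1\}^n$.

\begin{corollary}
Suppose that Alice holds $x$, Bob holds $y$, and Bob outputs $x\cdot y$ with
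error at most $\epsilon<\frac12$ on every input. Suppose that they use prior
entanglement, $k$ copies of a gate $U$ of width $d$, and no other communication.
Then, with $\lambda=2\log\frac1{1-2\epsilon}$,
\[
n\le k\bigl(C(U)+C(U^\dagger)\bigr)+\lambda+O(k^{1/3}\lambda^{2/3}\log d).
\]
\end{corollary}
\begin{proof}
Make the local operations unitary by including all ancillas in the shared state
$\phi$. Bob runs the protocol on the uniform superposition over $y$, and flips
the sign if the answer is $1$. The parties then undo the protocol with $k$ copies
of $U^\dagger$. The result has overlap at least $1-2\epsilon$ with
$2^{-n/2}\sum_y(-1)^{x\cdot y}\ket y\otimes\phi$. A Hadamard transform therefore
reveals $x$ with probability at least $(1-2\epsilon)^2$. Now
apply~\eqref{eq-excess}.
\end{proof}

\section{Optimality of the bounds}\label{sec-opt}

\subsection{Protocols that attain the exponent}\label{sec-ach}

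In an input that is nearly optimal in~\eqref{eq-cs}, Bob may already have
information about $x$, and preparing such an input costs communication. We first
extract a code whose size is large compared with this cost. We then let each
block pay for the next. In this subsection, implied constants and polynomials
may depend on $\cN$, $s$ and the ensemble.

\begin{lemma}\label{lem-code}
Suppose that $N_s(\psi)=1$ and $N_s(V\psi)=\Gamma>1$. For every large $b$ there
are pure input states $\phi_1,\dots,\phi_M$ for $\cN^{\otimes b}$ (with ancillas
on both sides), a state $\sigma$, and numbers $D\ge1$ and $q$ such that:
\begin{enumerate}
\item Bob's marginal of each $\phi_i$ is at most $D\sigma$;
\item from his part of $V^{\otimes b}\phi_i$, Bob can identify a uniformly random
$i$ with probability $q$;
\item $q\,(M/D)^s\ge\Gamma^{2b}/\poly(b)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $W=V^{\otimes b}$. Apply Lemma~\ref{lem-form} to $\psi$ and $V\psi$, and take
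$b$th tensor powers. This gives unit ensembles $u,v$, both tensor powers, with
$\ip{v^{[t]}}{Wu^{[-t]}}=\Gamma^b$.

Each of $u_A,u_B,v_A,v_B$ has $\poly(b)$ distinct eigenvalues. Split $u$
according to the non-zero eigenvalues $\lambda$ of $u_A$ and $\mu$ of $u_B$.
Split $v$ likewise, with eigenvalues $\lambda'$ and $\mu'$. In each piece of $u$,
the norm of the component at the string $x$ is invariant under permutations of
$x$, and so takes $\poly(b)$ values. Split further according to this norm.

By the triangle inequality, there are a piece $\theta$ of $v$ and a piece
$\chi=\sqrt p\,\sum_{x\in\Omega}\ket x\otimes\phi_x$ of $u$, with unit vectors
$\phi_x$ and $p|\Omega|\le1$, such that
\begin{equation}\label{eq-piece}
\Gamma^{2b}/\poly(b)\le(\mu/\lambda)^s(\lambda'/\mu')^s\,|\ip\theta{W\chi}|^2 .
\end{equation}

Alice's marginal of $\chi_x$ has norm at most $\lambda$, and hence so does Bob's.
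Bob's marginal is also supported on the $\mu$-eigenspace of $u_B$, so it is at
most $(\lambda/\mu)u_B$. Thus every $\phi_x$ satisfies item~1, with $\sigma=u_B$
and $D=\lambda/(\mu p)$. Taking traces shows that $D\ge1$.

The piece $\theta$ supplies a decoder. Let $\Pi$ project onto the
$\mu'$-eigenspace of $v_B$, and let $R_x$ project onto the $\lambda'$-eigenspace
of Bob's marginal of $v_x$. By the Schmidt decomposition,
$\theta_x=\Pi R_xv_x$. Put $Z_x=\Pi R_x\Pi$ and $L=\mu'/\lambda'$. Since
$\lambda'\sum_xR_x\le v_B$, we have
\[
0\le Z_x\le I,\qquad\sum_xZ_x\le L\,I .
\]
Let $q_0$ be the average of $\ip{W\phi_x}{Z_xW\phi_x}$ over $x\in\Omega$. By the
Cauchy--Schwarz inequality, $|\ip\theta{W\chi}|^2\le p|\Omega|q_0$. With
$M=\lceil|\Omega|/L\rceil$, inequality~\eqref{eq-piece} becomes
\[
\Gamma^{2b}/\poly(b)\le(p|\Omega|)^{1-s}\Bigl(\frac{|\Omega|}{LD}\Bigr)^sq_0
\le(M/D)^sq_0 .
\]
If $M=1$, take any one state $\phi_x$ and $q=1$.

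Otherwise $ML/|\Omega|\le2$. Note that $M\le2^{O(b)}$, because
$L\ge\mu'\ge2^{-O(b)}$. Hence $q_0\ge2^{-O(b)}$. Choose $x_1,\dots,x_M$
independently and uniformly from $\Omega$. By the matrix Chernoff bound,
\[
\Pr\Bigl[\,\Bigl\|\sum_iZ_{x_i}\Bigr\|\ge b^2\Bigr]
\le2^{O(b)}(2e/b^2)^{b^2}\le q_0/2
\]
for large $b$. So for some choice, $\sum_iZ_{x_i}\le b^2I$ and the average of
$\ip{W\phi_{x_i}}{Z_{x_i}W\phi_{x_i}}$ is at least $q_0/2$. Use the states
$\phi_{x_i}$, and complete the operators $Z_{x_i}/b^2$ to a measurement. Then
$q\ge q_0/(2b^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-exp}]
By Lemma~\ref{lem-protocol} and~\eqref{eq-cs}, every protocol for $n$ bits with
$k$ uses of $\cN$ has
\begin{equation}\label{eq-conv}
\Pr[Y=X]\le2^{-s(n-kC_s)},
\end{equation}
even with messages from Bob. It remains to match this without such messages.

Let $P(k,n)$ be the supremum of the success probability without them. Running
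two protocols in turn, guessing a bit, and fixing a bit give
\[
P(k+k',n+n')\ge P(k,n)P(k',n'),\qquad\tfrac12P(k,n)\le P(k,n+1)\le P(k,n).
\]
So the limit $E(R)$ exists by Fekete's lemma. It is convex, non-decreasing and
$1$-Lipschitz, with $E(0)=0$. Let $G(s)=\sup_{R\ge0}(sR-E(R))\ge0$. We claim that
\begin{equation}\label{eq-G}
G(s)=sC_s\qquad(0<s<1).
\end{equation}
By~\eqref{eq-conv}, $G(s)\le sC_s$. For the other direction, it suffices
by~\eqref{eq-cs} to prove that $G(s)\ge2\log\Gamma$ for every $\Gamma$ as in
Lemma~\ref{lem-code}. Take the code given by that lemma. Put $J=\lceil D\rceil$
and $r=\lfloor\log(M/J)\rfloor$. Then $2^r\ge M/(4D)$, and $r\ge0$ for large $b$
by item~3.

\emph{Preparing a codeword.} We use the method of~\cite{JRS}. By item~1, the
state $\sigma$ has a purification
$D^{-1/2}\ket1\otimes\phi_i+(1-1/D)^{1/2}\ket0\otimes\phi_i'$, in which Alice
holds the flag qubit. She can reach it from a fixed purification of $\sigma$ by
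a local isometry, and then measure the flag. If she does so on $J$ shared copies,
then with probability $1-(1-1/D)^J\ge\frac12$ one of them is left in the state
$\phi_i$. Bob needs only the index of that copy. If there is none, Alice picks an
arbitrary index.

\emph{Chaining the blocks.} As in~\cite{BHLS}, the parties use $w$ blocks of $b$
channel uses each. For every block they share $J$ copies as above, and an
independent uniform offset in $\mathbb Z_M$. Alice first goes through the blocks
from last to first. For each, she encodes $r$ message bits and the index for the
following block (if any) as an element of $\mathbb Z_M$. She adds the offset to
obtain $i$, and attempts to prepare $\phi_i$. The channel is then applied to the
blocks from first to last. Bob guesses the index for the first block, and reads
each later index from the block before it.

The offsets make the codewords independent and uniform. So, if Bob were told all
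the indices, every preparation and decoding would succeed with probability at
least $(q/2)^w$. On that event, and if his first guess is right, the actual
protocol behaves in the same way. It therefore conveys $wr$ bits with probability
at least $J^{-1}(q/2)^w$. Letting $w\to\infty$, we get
$E(r/b)\le\frac1b\log\frac2q$. Hence
\[
G(s)\ge\frac1b\log\frac{q\,2^{sr}}2\ge\frac1b\log\frac{q\,(M/D)^s}8
\ge2\log\Gamma-O\Bigl(\frac{\log b}b\Bigr).
\]
Letting $b\to\infty$ proves~\eqref{eq-G}.

Finally, $E$ has a subgradient $s_0\in[0,1]$ at $R$, so $E(R)=s_0R-G(s_0)$. As
$G$ is convex and finite on $(0,1)$, we have $\limsup G(s)\le G(s_0)$ when
$s\to s_0$ within $(0,1)$. Thus $E(R)\le\sup_{0<s<1}s(R-C_s)$, as required.
\end{proof}

\subsection{A gate that sends half a message}

Let each party's system be $\mathbb C\ket\emptyset\oplus\mathbb C^{2^m}$: a slot
that is either empty or holds an $m$-qubit register. The operator
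\[
\sT=\sum_{j\in\{0,1\}^m}\ketbra\emptyset j\otimes\ketbra j\emptyset
\]
moves the register from Alice's slot to Bob's. The projections
$\Pi_1=\sT^\dagger\sT$ and $\Pi_2=\sT\sT^\dagger$ are product operators, and are
orthogonal to each other. Define
\[
U^{(m)}=U_0+W/\sqrt2,\qquad
U_0=I-\bigl(1-\tfrac1{\sqrt2}\bigr)(\Pi_1+\Pi_2),\qquad W=\sT-\sT^\dagger .
\]
This gate rotates $\ket{j,\emptyset}$ towards $\ket{\emptyset,j}$ by the angle
$\pi/4$, so two uses deliver the register. We do not know its capacity exactly.
It is enough to control the third derivative of $h_{U^{(m)}}$ at all nearly
optimal inputs.

\begin{lemma}\label{lem-lower}
There are absolute constants $m_0$ and $\tau_0>0$ such that, for $m\ge m_0$,
$L=2m\ln2$ and $0<t\le\tau_0/L$,
\[
c_s(U^{(m)})\ge c(U^{(m)})+t^2L^3/100 .
\]
\end{lemma}
\begin{proof}
Write $U=U^{(m)}$. We first show that $c(U)\ge L/\sqrt2$. Let a uniformly random
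$x\in\{0,1\}^{2m}$ select one of the $4^m$ Bell states of the register and an
ancilla of Bob's. Place the register with Alice with amplitude $\cos\varphi$, and
with Bob with amplitude $\sin\varphi$. Bob's state then determines $x$ if his
slot is full, and is independent of $x$ otherwise. So
$S(X|\cH_B)=2m\cos^2\varphi$. The gate takes $\varphi=\pi/8$ to $3\pi/8$, for a
gain of $L/\sqrt2$.

Call a unit ensemble $u$ \emph{good} if its gain is at least $L/\sqrt2-1$. For
good $u$, take $v=Uu$ and put $f(\zeta)=h_U(\zeta/L)$. Then $f(0)=1$, and
$a=f'(0)$ is the gain of $u$ divided by $L$. We claim that
\begin{equation}\label{eq-limit}
f'(0)\to1/\sqrt2\quad\text{and}\quad f'''(0)\to1/\sqrt2
\qquad\text{as }m\to\infty,\text{ uniformly over good }u .
\end{equation}

By Lemma~\ref{lem-prod}, $|h_{U_0}|\le3$ on $|z|\le\frac12$. So $U_0$ contributes
$O(1/L)$ to these two derivatives. The operator $W$ has norm one, and is a sum of
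$2^{m+1}$ products of norm one. The argument for~\eqref{eq-three} gives
\[
|h_W(\zeta/L)|\le e^{(1+1/m)|\re\zeta|}\qquad(|\re\zeta|\le L/2).
\]
Take any sequence of good ensembles with $m\to\infty$. By Montel's theorem, a
subsequence of the functions $h_W(\zeta/L)$ converges locally uniformly to an
entire function $F$ with $|F(\zeta)|\le e^{|\re\zeta|}$. Goodness implies that
$F'(0)\ge1$. So equality holds in Bernstein's inequality, and $F$ is a
combination of $e^{\zeta}$ and $e^{-\zeta}$. Hence $F'''(0)=F'(0)=1$. This
proves~\eqref{eq-limit}.

Since $2^{-1/2}-2^{-3/2}>\frac14$, there is an $m_0\ge2$ such that every good $u$
with $m\ge m_0$ has
\[
0<a\le1,\qquad\re f'''(0)\ge a^3+\tfrac14 .
\]
For real $y$ we have $1\ge|f(iy)|^2=1+(a^2-\re f''(0))y^2+O(|y|^3)$, so
$\re f''(0)\ge a^2$. Also, $f$ is bounded by an absolute constant on the unit
disc. Comparing Taylor series, we obtain
\[
\re f(\tau)\ge e^{a\tau}+\tau^3/24-O(\tau^4)\ge\exp(a\tau+\tau^3/100)
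\]
for $0<\tau\le\tau_0$, where $\tau_0\le1$ is an absolute constant. Put $\tau=tL$.
By~\eqref{eq-csh}, $c_s(U)\ge aL+t^2L^3/100$. Finally, good ensembles have gain
$aL$ arbitrarily close to $c(U)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-tight}]
Put $\epsilon=R-C(U^{(m)})$, and note that $\log d=\Theta(m)$. By
Lemma~\ref{lem-lower}, there is an absolute constant $\kappa'>0$ such that
$C_s\ge C+\kappa's^2m^3$ for all $s\le s_1=\tau_0/(m\ln2)$. By~\eqref{eq-G},
$C_s=G(s)/s$ is non-decreasing in $s$, since $G$ is convex and $G(0)=0$. So for
$s>s_1$ we have $C_s\ge C+\eta m$, for a small absolute constant $\eta$.

If $\epsilon\le\eta m$, the values $s>s_1$ contribute nothing positive to the
supremum in Theorem~\ref{thm-exp}. Together with Lemma~\ref{lem-main}, this gives
\[
\sup_{0<s<1}\bigl(s\epsilon-\kappa s^3\log^3d\bigr)\;\le\;E(U^{(m)},R)\;\le\;
\sup_{s>0}\bigl(s\epsilon-\kappa's^3m^3\bigr).
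\]
For $\eta$ small enough, the left supremum is attained at
$s=(\epsilon/(3\kappa\log^3d))^{1/2}<1$. Both sides are then
$\Theta((\epsilon/\log d)^{3/2})$.
\end{proof}

\end{document}
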